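# A Compactness Criterion for the Convergence of Anchored S-Subgradient Projection Methods in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen, Postolache and Yao proved the convergence of an S-subgradient projection method in finite dimensions, and asked about infinite-dimensional spaces and strongly convergent modifications. We determine for which sets the standard modification, Halpern anchoring, always works. Let $S$ be a nonempty closed convex set in a real Hilbert space such that $I-P_S$ is not compact, and fix any anchoring weights in $(0,1)$ that tend to zero and have divergent sum. We construct one S-subdifferentiable constraint, Lipschitz on bounded sets, with an anchored orbit that does not converge even weakly and stays away from the feasible set. Without the anchor, the method solves this problem in norm from every starting point. As a consequence, for split problems in separable infinite-dimensional Hilbert spaces with reference sets $U$ and $V\ni0$, the anchored method converges on all consistent instances of this regularity if and only if $I-P_U$ and $I-P_V$ are compact.

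**Keywords:** S-subgradient projector; split feasibility problem; Halpern iteration; compact mapping; counterexample

**MSC:** 47J25; 47H09; 49J52; 90C26

## 1. Introduction

Given closed convex sets $C$, $Q$ and a bounded linear operator $A$, the split feasibility problem (SFP) of Censor and Elfving [1] asks for a point $u$ with
$$u\in C\quad\text{and}\quad Au\in Q.$$
Byrne's CQ algorithm [2] solves it with the projections $P_C$ and $P_Q$. For level sets $C=\{c\le0\}$ and $Q=\{q\le0\}$ of convex functions, Yang [3] used projections onto half-spaces instead, and López et al. [4] removed the need to know $\|A\|$.

Guo [5] allowed nonconvex functions $c$ and $q$ that become convex when multiples of $d_U^2$ and $d_V^2$ are added, where $U\supseteq C$ and $V\supseteq Q$ are closed convex reference sets. In this setting, Chen, Postolache and Yao [6] proved the convergence in $\mathbb R^n$ of
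$$u_{k+1}=G_c(R_k(u_k)),\tag{1}$$
where $G_c$ is the S-subgradient projector of $c$ and $R_k$ is a relaxed step for $q\circ A$. In Remark 1 of [6], they asked whether this extends to infinite dimensions and how to modify (1) to obtain strong convergence.

The usual answer to the second question is Halpern's anchoring [7]:
$$u_{k+1}=\alpha_ka+(1-\alpha_k)G_c(R_k(u_k)),\tag{2}$$
where the anchor $a$ is fixed and
$$0<\alpha_k<1,\qquad \alpha_k\to0,\qquad \sum_k\alpha_k=\infty.\tag{3}$$
For convex problems, anchored self-adaptive CQ algorithms converge in norm under the usual boundedness assumptions [4,8]. Such proofs rest on demiclosedness: a weak limit of almost fixed points must be a solution.

Bauschke, Chen and Wang [9] showed that demiclosedness can fail for the subgradient projector of a convex function that is unbounded on a bounded set. They also gave a strongly convergent method that does not need it, but retains all earlier half-spaces. A failure of demiclosedness, however, does not by itself produce a divergent orbit. In Hundal's example [10] and its recent relatives [11,12], only norm convergence is lost.

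In this paper, we characterize the reference sets for which (2) always converges. The main result, Theorem 1, gives a counterexample for *every* set $S$ with noncompact $I-P_S$ and *every* sequence satisfying (3). This covers all bounded sets in infinite dimensions. In the example, anchoring turns a norm-convergent method into one that oscillates forever near the anchor. Theorem 2 combines this with a routine converse to give the characterization.

## 2. Preliminaries

All spaces are real Hilbert spaces, and $\rightharpoonup$ denotes weak convergence. For a nonempty closed convex set $S\subseteq H$, let $d_S$ be its distance function, $\sigma_S$ its support function, and $N_S=I-P_S$. We use the standard facts [13]
$$\nabla\tfrac12d_S^2=N_S,\qquad \sigma_S(N_Su)=\langle N_Su,P_Su\rangle,$$
and $\|P_Su\|^2\le\langle u,P_Su\rangle$ when $0\in S$. The map $N_S$ is *compact* if it sends bounded sets to relatively compact sets. The height $\xi$ of the level sets in [6] is normalized to zero by subtracting a constant.

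**Definition 1** ([5,6])**.** For $r>0$, the S-subdifferential $\partial_{S,r}f(u)$ of $f:H\to\mathbb R$ is the Fenchel subdifferential at $u$ of $g=f+\frac r2d_S^2$. Given a selection $s_f(u)\in\partial_{S,r}f(u)$, the S-subgradient projector is
$$G_f(u)=u-\frac{f(u)}{\|s_f(u)\|^2}s_f(u)\ \text{ if }f(u)>0,\qquad G_f(u)=u\ \text{ otherwise}.$$

**Definition 2.** The function $f$ is *S-admissible* if it is Lipschitz on bounded sets, $\emptyset\ne\{f\le0\}\subseteq S$, and there is $r>0$ with $\partial_{S,r}f(u)\ne\emptyset$ for all $u$.

In $\mathbb R^n$, these are the hypotheses of [6]. They imply that $g$ is convex, that $\partial g$ is bounded on bounded sets, and that $\{f\le0\}=\{g\le0\}$. Thus the level set is closed and convex, although $f$ need not be convex.

**Lemma 1.** *Let $f$ be S-admissible and $L$ a bounded linear operator into $H$. Suppose $f(Lz)\le0$, $s\in\partial g(Lu)$ and $0<m\le g(Lu)$. Then $L^*s\neq0$, and $u'=u-mL^*s/\|L^*s\|^2$ satisfies*
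$$\|u-z\|^2-\|u'-z\|^2\ge\frac{m\,g(Lu)}{\|L^*s\|^2}\ge\|u'-u\|^2 .$$

**Proof.** Expand the square and use $\langle L^*s,u-z\rangle\ge g(Lu)\ge m$. □

**Lemma 2** ([14])**.** *Assume (3). If $a_k\ge0$, $a_{k+1}\le(1-\alpha_k)a_k+\alpha_kb_k$ and $\limsup b_k\le0$, then $a_k\to0$.*

**Lemma 3.** *Suppose that $N_S$ is compact.*

*(a) Every S-admissible function is weakly sequentially lower semicontinuous.*

*(b) If $H$ is separable and infinite-dimensional, there are a closed infinite-dimensional subspace $E$, a point $w\perp E$ and $\delta>0$ such that $w+z\in S$ whenever $z\in E$ and $\|z\|\le\delta$.*

**Proof.** (a) If $y_n\rightharpoonup y$, then $d_S^2(y_n)\le d_S^2(y)+2\langle N_Sy_n,y_n-y\rangle$, and the last term tends to zero by compactness. Since $g$ is convex and continuous, (a) follows.

(b) Translate so that $0\in S$, and put $Z=\{z:\|z\|=1,\ \sigma_S(z)\le2\}$. For $z\in Z$ and $T>0$ we have $\|P_S(Tz)\|^2\le2T$, that is,
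$$\|z-N_S(Tz)/T\|\le\sqrt{2/T}.$$
The closed set $Z$ is therefore totally bounded, hence compact. In particular, $E_0=\overline{\operatorname{span}}\,S$ has finite codimension.

Let $\{w_n\}_{n\ge1}$ be dense in $\{w\in S:\|w\|\le1\}$, and set $w=\sum2^{-n}w_n$. For a unit vector $z\in E_0$, the numbers $\langle z,w_n\rangle$ are not all equal, so $\sigma_S(z)-\langle z,w\rangle>0$. This lower semicontinuous function is bounded away from zero on $Z\cap E_0$, and is at least $1$ at the other unit vectors of $E_0$. By separation, $S$ contains a ball of $E_0$ centered at $w$. Undo the translation and take $E=E_0\cap w^\perp$. □

**Lemma 4.** *If $N_S$ is not compact, there are a unit vector $e$, constants $\mu,B>0$ and vectors $e_n\rightharpoonup0$ with $\|e_n\|\to1$ such that*
$$\langle\mu e+e_n,z\rangle\le B\qquad(z\in S,\ n\ge1).\tag{4}$$

**Proof.** Choose a bounded sequence $\{y_n\}$ such that $\nu_n=N_Sy_n\rightharpoonup\nu$ and $\|\nu_n-\nu\|\to\beta>0$. The numbers $\sigma_S(\nu_n)=\langle\nu_n,P_Sy_n\rangle$ are bounded above. If $\nu=0$, add one fixed nonzero term of $\{\nu_n\}$ to every term. This preserves the upper boundedness and makes $\nu\ne0$. Now put $e_n=(\nu_n-\nu)/\beta$ and $\mu e=\nu/\beta$. □

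The next lemma gives a constraint that is positive outside $S$ but as small as we wish in the directions $e_n$.

**Lemma 5.** *Let $e_n\rightharpoonup0$ and $\|e_n\|\to1$, and let $r,\rho,\beta_0,\beta_1,\dots$ be positive. There is $\eta:H\to[0,\beta_0]$, vanishing exactly on $S$, such that $\eta+\frac r2d_S^2$ is convex with Lipschitz gradient and*
$$\langle e_n,N_Su\rangle\ge\rho\ \Longrightarrow\ \eta(u)\le\beta_n .$$

**Proof.** By scaling, assume $r=1$. Put $Z_n=\{z:\langle e_n,z\rangle\ge\rho\}$ and
$$\chi(z)=\min\Big\{\beta_0,\ \tfrac14\|z\|^2,\ \inf_{n\ge1}\big(\beta_n+\tfrac14d_{Z_n}^2(z)\big)\Big\}.$$
Since $d_{Z_n}(z)\to\rho$, we have $\chi(z)>0$ for $z\ne0$. Let $\Psi$ be the largest lower semicontinuous convex minorant of $\sigma_S+\frac14\|\cdot\|^2-\chi$. It is proper. Hence
$$g_0(u)=\sup_z\big\{\langle z,u\rangle-\tfrac14\|z\|^2-\Psi(z)\big\},$$
the conjugate of a strongly convex function, is convex with Lipschitz gradient [13, Theorem 18.15]. Set $\eta=g_0-\frac12d_S^2$.

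Fix $u$ and let $z_0=N_Su$. Taking $z=z_0$ gives $\eta(u)\ge\chi(z_0)$. Conversely, if $\chi\le\beta+\frac14\|\cdot-z_0\|^2$, then
$$\Psi(z)\ge\langle z,P_Su+\tfrac12z_0\rangle-\tfrac14\|z_0\|^2-\beta,$$
and substitution gives $\eta(u)\le\beta$. We may take $\beta=\beta_0$ always, $\beta=0$ if $u\in S$, and $\beta=\beta_n$ if $z_0\in Z_n$. □

Finally, we need a planar oscillation that survives small errors. For $p=(x,y)$, define
$$\phi(p)=x+\tfrac12(3-y)^2,\qquad p^*=(3,3),\qquad X(p)=p^*-p,\qquad Y(p)=(-1,-y),$$
and $W=[-5,4]\times[-1,4]$. The limiting argument below is the standard one for discontinuous differential equations [15].

**Lemma 6.** *There is $\varepsilon\in(0,\frac1{10}]$ with the following property. Let $p_0,\dots,p_n\in\mathbb R^2$ with $|p_0-p^*|\le\varepsilon$. Suppose that, for $k<n$, numbers $\alpha_k\in(0,\varepsilon]$ and $t_k\in[0,\varepsilon]$ satisfy*
$$\big|p_{k+1}-\alpha_kp^*-(1-\alpha_k)(p_k+t_kY(p_k))\big|\le\varepsilon\alpha_k,\tag{5}$$
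$$t_k=0\ \text{ if }\phi(p_k)\le-\varepsilon,\qquad \alpha_k\le\varepsilon t_k\ \text{ if }\phi(p_k)\ge\varepsilon.\tag{6}$$
*Then $p_0,\dots,p_n\in W$. Moreover, every interval of indices in $[0,n)$ on which $\sum\alpha_k>20$ contains an index with $\phi(p_k)>\frac15$ and an index with $\phi(p_k)<0$.*

**Proof.** *The limiting system.* Call a Lipschitz curve a *trajectory* if $\dot p=\vartheta X(p)+(1-\vartheta)Y(p)$ almost everywhere, where $\vartheta\in[0,1]$ is measurable, equals $1$ where $\phi(p)<0$, and equals $0$ where $\phi(p)>0$. On the parabola $\phi=0$,
$$\nabla\phi\cdot X=3-\tfrac12(3-y)^2,\qquad\nabla\phi\cdot Y=y(3-y)-1 .$$
Both are negative for $y\in[0,\frac13]$ and positive for $y\in[\frac34,1]$. Trajectories therefore cross these two arcs instantly.

The flow of $X$ preserves $J=(3-x)/(3-y)$, and $\phi=3-J(3-y)+\frac12(3-y)^2$. As $J$ increases from $\frac{59}{24}$ to $\frac52$, the two zeros in $y$ move strictly monotonically from $\frac13,\frac34$ to $0,1$. So $\phi<0$ on the compact set
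$$K=\{\tfrac25\le y\le\tfrac35,\ \tfrac{59}{24}\le J\le\tfrac52\}.$$
A trajectory from $K$ follows $X$ until it crosses the parabola at some height $y_+\in[\frac34,1]$.

It then follows $Y$, along which
$$\phi=\Gamma(y)-\Gamma(y_+),\qquad \Gamma(y)=\log y+\tfrac12(3-y)^2.$$
On $(0,1]$, the function $\Gamma$ increases from $-\infty$ until $y=(3-\sqrt5)/2\in(\frac13,\frac34)$ and then decreases. Also,
$$\Gamma(\tfrac13)-\Gamma(\tfrac34)=\tfrac{295}{288}-\log\tfrac94>\tfrac15.$$
Thus $\phi$ stays positive down to $y=\frac13$, exceeds $\frac15$ there, and next vanishes at a height in $(0,\frac13)$. The same holds for a trajectory from $p^*$, along which $\phi\ge3+\log(y/3)>\frac15$ for $\frac13\le y\le3$.

In both cases, the trajectory then follows $X$ and reaches the interior of $K$ at $y=\frac12$. Up to that moment it stays in $[-\frac92,3]\times[0,3]$. Each $X$-arc takes time at most $\log\frac32$, and the $Y$-arc takes at most $\frac{15}2$, so the total time is less than $9$.

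*The discrete sequences.* Extend the given sequence indefinitely, without error in (5), by taking $\alpha_k=\varepsilon^2$, with $t_k=\varepsilon$ if $\phi(p_k)>0$ and $t_k=0$ otherwise. Give step $k$ the duration $\alpha_k+t_k$.

We claim that, for small $\varepsilon$, every sequence of infinite duration obeying these step conditions and starting within $\varepsilon$ of $K\cup\{p^*\}$ visits $\{\phi>\frac15\}$ and afterwards $K$, within time $10$ and without leaving $W$.

Otherwise, take counterexamples with $\varepsilon\to0$ and interpolate them linearly. Their velocities are
$$\vartheta_kX(p_k)+(1-\vartheta_k)Y(p_k)+O\big(\varepsilon(1+|p_k|)\big),\qquad\vartheta_k=\frac{\alpha_k}{\alpha_k+t_k}.$$
By Gronwall's inequality and the Arzelà–Ascoli theorem, a subsequence converges uniformly on $[0,10]$, with the weights converging weak-star. By (6), the limit is a trajectory from $K\cup\{p^*\}$. It visits the open sets $\{\phi>\frac15\}$ and $\operatorname{int}K$ in turn before time $9$, while staying in $\operatorname{int}W$. This is a contradiction.

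Applying the claim repeatedly shows that the sequence stays in $W$. It also splits the indices into blocks of duration at most $10$, each containing an index with $\phi>\frac15$, and each but the first beginning in $K$. An interval with $\sum\alpha_k>20$ contains a whole block other than the first. □

## 3. Anchored Method for the Nonconvex Split Feasibility Problem

Let $U\subseteq H_1$ and $V\subseteq H_2$ be nonempty, closed and convex. An *instance* consists of data such that:

(A1) $c$ is U-admissible and $q$ is V-admissible, with selections $s_c$ and $s_q$;

(A2) $A:H_1\to H_2$ is bounded and linear;

(A3) the solution set $F=\{u:c(u)\le0,\ q(Au)\le0\}$ is nonempty.

As in [6], assume $\inf_k\lambda_k(2-\lambda_k)>0$. Written out, the relaxed step in formula (16) of [6] is
$$R_k(u)=u-\frac{\lambda_k}2\,\frac{q(Au)}{\|A^*s_q(Au)\|^2}A^*s_q(Au)\quad\text{if }q(Au)>0,$$
and $R_k(u)=u$ otherwise. We begin with a single constraint.

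**Theorem 1.** *Let $S\subseteq H$ be nonempty, closed and convex, with $N_S$ not compact. Let $\{\alpha_k\}$ satisfy (3), let $0<\omega\le\omega_k\le1$, and let $0<\theta<1$. There are an S-admissible function $f$ and points $a\notin S$ and $u_1$ such that the sequence*
$$u_{k+1}=\alpha_ka+(1-\alpha_k)\big(u_k+\omega_k(G_f(u_k)-u_k)\big)\tag{7}$$
*has the following properties.*

*(a) It does not converge weakly.*

*(b) $\|u_k-a\|\le\theta\,d_S(a)$ for all $k$. In particular, its closed convex hull misses $S$.*

*(c) $f$ is Fréchet differentiable at every $u_k$, so the sequence does not depend on the selection.*

*In contrast, every sequence $w_{k+1}=w_k+\omega_k(G_f(w_k)-w_k)$ converges in norm to a point of $\{f\le0\}$. If $S$ is bounded, one can arrange that $\{f\le0\}=S$.*

Far from $S$, the penalty $\frac r2d_S^2$ is nearly affine, and we place the system of Lemma 6 there. Each step along $Y$ also pushes the iterate in a new direction. By Lemma 5, the constraint can be negligible at such displaced points while the anchor drives the other half of the cycle. As in the resisting-oracle technique [16], we construct the orbit first and the function afterwards.

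**Proof.** *Step 1: Constants.* Take $\varepsilon$ from Lemma 6, and put
$$M=13/\varepsilon,\qquad\rho=\omega\exp(-42)/(80M)<\varepsilon/2.$$
Choose $k_0\ge1$ such that $\alpha_k\le\omega\varepsilon^2/(4M^2)$ for $k\ge k_0$. Set $M'=2k_0M$ and $D=17+18M'$. Let $M_k=M'$ for $k<k_0$ and $M_k=M$ for $k\ge k_0$. Define
$$\pi_k=\varepsilon\prod_{j<k}\frac{1-\alpha_j}2,\qquad\gamma_k=\min_{j\le k}\frac{\alpha_j\pi_j}2,\qquad\delta_k=2^{-k}\min\Big\{\rho,\frac{\gamma_k^2}{4M'}\Big\}.$$
Then
$$\delta_k\le\gamma_k\le\varepsilon\alpha_k,\qquad\sum_j\delta_j\le\rho,\qquad\sum_{j>k}\delta_j\le\frac{\gamma_k^2}{4M'}.\tag{8}$$
Let $\iota(k)$ be the largest $j\in[k_0,k)$ with $\alpha_j+\dots+\alpha_{k-1}>20$, or $0$ if there is none. By (3), $\iota(k)\to\infty$, so
$$\beta_n=\min\{\delta_k:\iota(k)\le n\}>0\qquad(n\ge0).$$

*Step 2: A ball far from $S$.* The theorem is invariant under translations and dilations. We may therefore assume that $0\in S$ and that (4) holds with $B\le\rho/2$. Choose orthonormal vectors $b_1,b_2,b_3$ such that
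$$v=\tfrac{24}5b_1+3b_2$$
is a positive multiple of $e$. Note that $5<\|v\|<6$. For $T>0$, put
$$r=\|v\|/T,\qquad h=\tfrac r2d_S^2,\qquad\Omega=\{u:\|u-Te\|\le D\}.$$

For $u\in\Omega$ and $z=P_Su$, we have $\|z\|^2\le T\langle e,z\rangle+D\|z\|$. This gives $\langle e,z\rangle\ge-D^2/(4T)$. Since (4) implies $\langle e,z\rangle\le B/\mu$, it also gives $\|z\|=O(\sqrt T)$. Hence, uniformly on $\Omega$ as $T\to\infty$,
$$\nabla h(u)=v+O(T^{-1/2}),\qquad d_S(u)=T+O(\sqrt T).$$
Fix $T>4(6D+13+2M'D)$ so large that, for all $u\in\Omega$ and all $n$,
$$|h(u)-h(Te)-\langle v,u-Te\rangle|\le\varepsilon/4,\tag{9}$$
$$\langle e_n,P_Su\rangle\le\rho,\qquad h(u)\ge\|u\|>0,\qquad\theta\,d_S(u)\ge D.\tag{10}$$
If $S$ is bounded, require also $T>8M'\sup_{z\in S}\|z\|$. Take $\eta$ from Lemma 5 and let $g_0=h+\eta$. Since $g_0$ is convex and $g_0(0)=0$, its gradient is nonzero outside $S$, and (10) gives $\|\nabla g_0\|\ge1$ on $\Omega$.

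*Step 3: The orbit.* Introduce the coordinates
$$x=\tfrac15\langle u-Te,b_1\rangle,\qquad y=\langle u-Te,b_2\rangle,\qquad\tau=\langle u,b_3\rangle,$$
and the convex quadratic function
$$\psi(u)=h(Te)+\langle v,u-Te\rangle+\phi(x,y)+\tfrac12\tau^2,\qquad\nabla\psi(u)=5b_1+yb_2+\tau b_3.$$
Put $a=Te+15b_1+3b_2$ and $u_1=a+\varepsilon b_3$. Write $p_k=(x_k,y_k)$ and $\tau_k$ for the coordinates of $u_k$, and set $\Phi_k=\psi(u_k)-h(u_k)$. We define
$$u_{k+1}=\alpha_ka+(1-\alpha_k)(u_k-t_ks_k-d_k)\tag{11}$$
according to two cases.

If $\psi(u_k)>g_0(u_k)$, call $k$ *active*. Choose $n_k\ge k$ and a unit vector $\zeta_k$, orthogonal to $b_1,b_2,b_3,u_1,\dots,u_k$ and to all earlier $\zeta_j$, such that
$$\|\zeta_k-e_{n_k}\|\le\rho/(T+D).$$
This is possible because $e_n\rightharpoonup0$ and $\|e_n\|\to1$. Set
$$s_k=\nabla\psi(u_k)-M_k\zeta_k,\qquad t_k=\omega_k\Phi_k/\|s_k\|^2,\qquad d_k=0.$$

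Otherwise, set $t_k=0$, $s_k=0$ and
$$d_k=\omega_k\eta(u_k)\nabla g_0(u_k)/\|\nabla g_0(u_k)\|^2,$$
with $d_k=0$ if $u_k\in S$.

With $\Pi_{j,k}=\prod_{i=j}^{k-1}(1-\alpha_i)$, formula (11) gives
$$u_k-a=\Pi_{1,k}\,\varepsilon b_3-\sum_{j<k}\Pi_{j,k}(t_js_j+d_j).\tag{12}$$
For active $j$, the vector $\zeta_j$ is orthogonal to $a$, to $u_j$ and to all later $s_i$. Therefore
$$\langle\zeta_j,u_k\rangle\ge\Pi_{j,k}t_jM_j-\sum_{j<i<k}\|d_i\|\qquad(k>j).\tag{13}$$

*Step 4: The oscillation persists.* We prove by induction that
$$\pi_k\le\tau_k\le\varepsilon,\qquad p_k\in W,\qquad\|u_k-a\|\le D-16,\qquad\|d_k\|\le\delta_k.\tag{14}$$
Since $\|a-Te\|<16$, the third assertion implies $u_k\in\Omega$.

Assume (14) for all $j<k$. By (9), $|\Phi_j-\phi(p_j)|\le\varepsilon/2$ for these $j$, so $\Phi_j\le13$. For active $j<k$, it follows that
$$M_j^2\le\|s_j\|^2\le2M_j^2,\qquad t_j\le\varepsilon,\qquad t_j\|s_j\|\le13/M_j.\tag{15}$$
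For inactive $j<k$, we have $\|d_j\|\le\alpha_j\tau_j/2$. In both cases,
$$\tfrac12(1-\alpha_j)\tau_j\le\tau_{j+1}\le(1-\tfrac12\alpha_j)\tau_j,\tag{16}$$
which proves the first assertion.

If $k\le k_0$, then (12) and (15) give $|p_k-p^*|\le13k_0/M'+\rho\le\varepsilon$. If $k>k_0$, we apply Lemma 6 to $p_{k_0},\dots,p_k$. Condition (5) follows from (8) and (11). To check (6), recall that $0\le\eta\le\beta_0<\varepsilon/2$. Thus $j$ is inactive when $\phi(p_j)\le-\varepsilon$. When $\phi(p_j)\ge\varepsilon$, it is active and
$$t_j\ge\omega\varepsilon/(4M^2)\ge\alpha_j/\varepsilon.$$
In either case, $p_k\in W$.

The $b_1$-component of (12), together with $x_k\ge-5$, now yields $\sum_{j<k}\Pi_{j,k}t_j\le9$. Hence $\|u_k-a\|\le1+18M'=D-16$.

For the last assertion, it suffices to show $\eta(u_k)\le\delta_k$, because $\|\nabla g_0(u_k)\|\ge1$. If $\iota(k)=0$, this follows from $\eta\le\beta_0$. Otherwise, Lemma 6 provides $j\in[\iota(k),k)$ with $\phi(p_j)>\frac15$. This index is active and $\Phi_j\ge\frac1{10}$, so $t_jM\ge\omega/(20M)$. Also $\alpha_j+\dots+\alpha_{k-1}\le21$, with all terms below $\frac12$, so $\Pi_{j,k}\ge\exp(-42)$. By (13), the choice of $\zeta_j$, and (10), we obtain in turn
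$$\langle\zeta_j,u_k\rangle\ge3\rho,\qquad\langle e_{n_j},u_k\rangle\ge2\rho,\qquad\langle e_{n_j},N_Su_k\rangle\ge\rho.$$
Since $n_j\ge\iota(k)$, Lemma 5 gives $\eta(u_k)\le\beta_{n_j}\le\delta_k$. The induction is complete.

By Lemma 6, each of the inequalities $\phi(p_k)>\frac15$ and $\phi(p_k)<0$ holds infinitely often. So $\{p_k\}$ diverges, and $\{u_k\}$ has property (a). Property (b) follows from (10) and (14).

*Step 5: The function.* For active $j$, let $\ell_j(u)=\psi(u_j)+\langle s_j,u-u_j\rangle$. Define
$$\ell=\sup_{j\text{ active}}\ell_j,\qquad g=\max\{g_0,\ell\},\qquad f=g-h.$$
We have $\langle s_j,v\rangle=24+3y_j\ge21$, so $\langle s_j,e\rangle\ge\frac72$. Since $h(Te)\le3T$,
$$\ell_j(0)\le(3T+6D+13)-(\tfrac72T-2M'D)\le-T/4.$$
Thus $\ell$ is finite, convex and $2M'$-Lipschitz, with $\ell(0)\le-T/4$. Moreover, $f\ge\eta$, so
$$C:=\{f\le0\}=S\cap\{\ell\le0\}\ni0.$$
Hence $f$ is S-admissible. If $S$ is bounded, the choice of $T$ gives $C=S$.

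Let $j$ be active, $k\ne j$, and $m=\min\{j,k\}$. By (16), $|\tau_k-\tau_j|\ge\gamma_m$. The number $M_j\langle\zeta_j,u_k-u_j\rangle$ vanishes if $k<j$. If $k>j$, it is at least $-\gamma_j^2/4$, by (8) and (13). Therefore
$$\psi(u_k)-\ell_j(u_k)\ge\tfrac12(\tau_k-\tau_j)^2+M_j\langle\zeta_j,u_k-u_j\rangle\ge\tfrac14\gamma_m^2\ge\tfrac14\gamma_k^2.$$
This gap is uniform in $j$, and the slopes of the $\ell_j$ are bounded. Consequently, $g=\ell_k$ near $u_k$ if $k$ is active, and $g=g_0$ near $u_k$ otherwise. This proves (c) and shows that (11) is exactly the iteration (7).

*Step 6: The unanchored method.* Write $w_{k+1}=w_k-t_k's_f(w_k)$, with $t'_k=0$ when $w_k\in C$. By Lemma 1, $\{w_k\}$ is Fejér monotone with respect to $C$, and $\sum t_k'g(w_k)<\infty$. The vectors $s_f(w_k)$ are bounded. If $\sum t_k'<\infty$, then $\{w_k\}$ is Cauchy and $f(w_k)\to0$, so its limit lies in $C$.

Otherwise, $g(w_k)\to0$ along a subsequence. Along it, $d_S(w_k)\to0$ and $\limsup\ell(P_Sw_k)\le0$. Since $0\in S$ and $\ell(0)<0$, for each $\kappa\in(0,1)$ the points $\kappa P_Sw_k$ of this subsequence eventually lie in $C$. Hence $\liminf d_C(w_k)=0$, and Fejér monotonicity gives norm convergence to a point of $C$. □

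**Theorem 2.** *Let $H_1,H_2$ be separable and infinite-dimensional, and let $0\in V$. Fix $\{\alpha_k\}$ satisfying (3) and $\{\lambda_k\}$ with $\inf_k\lambda_k(2-\lambda_k)>0$. The following are equivalent.*

*(i) $I-P_U$ and $I-P_V$ are compact.*

*(ii) For every instance and all $a,u_1$, the sequence (2) converges in norm to $P_Fa$.*

*(iii) For every instance and all $a,u_1$, the sequence (2) converges weakly.*

*(iv) For every instance and all $a,u_1$, the sequence (2) has a weak cluster point in $F$.*

**Proof.** The implication (i)⇒(ii) is the usual argument for anchored methods; compare [4,8]. Put $z=P_Fa$, $v_k=R_k(u_k)$ and $w_k=G_c(v_k)$. By Lemma 1,
$$\Delta_k:=\|u_k-z\|^2-\|w_k-z\|^2\ge\|v_k-u_k\|^2+\|w_k-v_k\|^2.$$
In particular, all three sequences are bounded. Furthermore,
$$\|u_{k+1}-z\|^2\le(1-\alpha_k)\|u_k-z\|^2+\alpha_kb_k,$$
where
$$b_k=2\langle a-z,u_{k+1}-z\rangle-(1-\alpha_k)\Delta_k/\alpha_k.$$

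Suppose that $b_k\ge b>0$ along a subsequence, on which we may assume $u_k\rightharpoonup\bar u$. Along it, $\Delta_k=O(\alpha_k)$, so $v_k$ and $u_{k+1}$ also tend weakly to $\bar u$. Since the subgradients are bounded, the positive parts of $c(v_k)$ and $q(Au_k)$ tend to zero. Lemma 3(a) gives $\bar u\in F$. Then $b\le2\langle a-z,\bar u-z\rangle\le0$, a contradiction. Lemma 2 proves (ii).

Clearly, (ii) implies (iii) and (iv). It remains to show that both fail when (i) fails.

If $N_U$ is not compact, take $c$ from Theorem 1 with $S=U$ and $\omega_k=1$. Let $A=0$ and $q=d_V$. Then $R_k=I$, and (2) is (7).

Now let $N_U$ be compact and $N_V$ noncompact. Theorem 1, with $S=V$ and $\omega_k=\lambda_k/2$, gives a function $q$, an anchor $a'$ and an orbit $\{u_k'\}$ in $H_2$. Apply Lemma 3(b) to $U$, and choose a unitary map $O:E\to H_2$. For $\Lambda>0$, set
$$c=d_U,\qquad A=\Lambda OP_E,\qquad\Theta(y)=w+\Lambda^{-1}O^*y.$$
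Then $A\Theta(y)=y$ and
$$R_k(\Theta(y))=\Theta\big(y+\omega_k(G_q(y)-y)\big).$$
By Lemma 1, the points $u_k'+\omega_k(G_q(u_k')-u_k')$ form a bounded set. For large $\Lambda$, the map $\Theta$ sends this set and a chosen point of $\{q\le0\}$ into $U$, where $G_c$ is the identity. Thus (A3) holds, and $u_k=\Theta(u_k')$ satisfies (2) with anchor $\Theta(a')$. Since $Au_k=u_k'$, both (iii) and (iv) fail. □

**Remark 1.** The map $N_S$ is compact when $S$ is the whole space or a finite intersection of closed half-spaces. It is not compact when $S$ is a bounded set in an infinite-dimensional space, a subspace of infinite codimension, or the positive cone of $\ell^2$. In particular, anchoring can fail when the task is merely to find a point of the unit ball. The assumption $0\in V$ excludes vacuous cases such as $U=\{0\}$ with $0\notin V$.

**Remark 2.** A small part of the penalty repairs the method for all $U$ and $V$. In the numerators of $G_c$ and $R_k$, replace $c$ and $q$ by $c+\kappa_k\frac{r_c}2d_U^2$ and $q+\kappa_k\frac{r_q}2d_V^2$. Here $r_c,r_q$ are the constants of Definition 2, $0<\kappa_k\le1$, and $\alpha_k/\kappa_k\to0$. If $g_c,g_q$ denote the associated convex functions, Lemma 1 gives
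$$\kappa_k\big(g_c^+(v_k)^2+g_q^+(Au_k)^2\big)=O(\Delta_k).$$
Their weak lower semicontinuity then replaces Lemma 3(a) in the proof of (i)⇒(ii), so $u_k\to P_Fa$.

**Remark 3.** The function in Theorem 1 depends on the parameter sequences, and its differentiability is asserted only along the orbit. We do not know whether it can always be chosen with a Lipschitz gradient.

## 4. Conclusions

Under the assumptions of Theorem 2, anchoring extends the method of [6] to a strongly convergent method in Hilbert space exactly when both projection residuals are compact. Otherwise, no choice of weights satisfying (3) guarantees even weak convergence or a feasible weak cluster point. The failure already occurs for a single constraint that the unanchored method solves in norm.
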